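# Integrality and hardness of the air traffic cell transmission model on a fixed airspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Cao and Sun wrote the Large-Capacity Cell Transmission Model as an integer program whose matrix depends only on the airspace and the horizon, and claimed that this matrix is totally unimodular. We ask which airspaces really have an integral relaxation, and how hard any single one of the others is. We prove that the relaxation is integral for all demands and time-varying capacities exactly when the airspace avoids three patterns of at most four cells. On every fixed airspace that contains a pattern, integer optimization with linear costs is NP-hard when counts are written in binary. Moreover, vertex denominators can grow exponentially with the horizon, and the integer hulls have no polynomial-size linear programming description. For the original objective of total travel time, we prove NP-hardness, again with binary counts, on every fixed airspace in which two paths share a sector, provided that neither re-enters a sector and that the first four and last three sectors of each are not on the other.

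*Keywords:* Air traffic flow management; Cell transmission model; Integral polytope; Complexity dichotomy

## 1. Introduction

Controlled airspace is divided into *sectors*, each of which can accept a limited number of aircraft at a time. *Traffic Flow Management* (TFM) delays flights so that these limits are respected. Demand and capacity change from hour to hour, while sectors and routes change slowly. A planner therefore solves many optimization problems on the same airspace.

Bertsimas and Stock Patterson (1998) proved that a flight-by-flight TFM model is NP-hard when the routes are part of the input. This does not settle the complexity of any one airspace, because fixing the network can help. For example, Hemmecke et al. (2009) solved integer multicommodity flow on a fixed static network in polynomial time.

Several hardness results are known for long, narrow integer programs. Klein et al. (2022) constructed fixed blocks whose triangular repetition gives an NP-hard feasibility problem. Bodlaender et al. (2023) proved that integer two-commodity flow with binary capacities is NP-complete on graphs of pathwidth at most 13. Briański et al. (2025) proved hardness for path-like matrices with entries of absolute value at most 8. In each case the blocks, graph or matrix are designed for the reduction. Kamiyama (2026) proved that bounded-cost dynamic flow is PP-hard on a fixed graph, with the horizon and transit times in binary. In our setting every period is listed explicitly, so the fractional problem is solvable in polynomial time.

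Sun and Bayen (2008) introduced the *Large-Capacity Cell Transmission Model*, CTM(L). Its variables are aircraft counts, so its dimension does not grow with the traffic. Its linear programming (LP) relaxation was seen to return fractional solutions (see also Sun et al., 2011). Wei et al. (2013) attributed these to the solver and argued that the constraint matrix is totally unimodular. This would make the integer problem solvable in time polynomial in the horizon and the *logarithm* of the traffic. Their claim fails on a three-cell example (Section 2.2). It is then natural to ask on which airspaces integrality does hold, and whether some other method can deliver the same running time on the rest.

In this paper we answer both questions for general linear costs. Three forbidden patterns characterize the airspaces whose relaxation is always integral (Theorem 1). Each remaining airspace is NP-hard by itself, and no compact LP describes its integer solutions (Theorem 2). Unlike the reductions above, ours must work with whichever airspace is given, which may have only three state variables per period. We then prove hardness for total travel time whenever two paths that never re-enter a sector meet, and do so only away from their ends (Theorem 3).

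Section 2 gives the model and the patterns. Section 3 treats the integral airspaces and Section 4 treats all the others. Section 5 studies total travel time, and Section 6 concludes.

## 2. CTM(L) on a fixed airspace

### 2.1. Integer programming formulation

An *airspace* is a finite list of *paths*. Path $i$ consists of cells $0,\dots,N_i-1$, each assigned to a sector. We put $L=\max_i N_i$.

An *instance* consists of a horizon $T$ and non-negative integer *data*: initial counts $x^0_{ik}$, inflows $f_i(t)$ and capacities $v_S(t)$ for $0\le t<T$. The data are written in binary. The variables are the count $x_{ik}(t)$ in each cell and the number $u_{ik}(t)$ of aircraft held there. As in Wei et al. (2013), the dynamics are

$$
\begin{aligned}
x_{i0}(0)&=x^0_{i0}+f_i(0), \qquad x_{ik}(0)=x^0_{ik} && (k\ge1),\\
x_{i0}(t)&=f_i(t)+u_{i0}(t-1) && (t\ge1),\\
x_{ik}(t)&=x_{i,k-1}(t-1)-u_{i,k-1}(t-1)+u_{ik}(t-1) && (k,t\ge1).
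\end{aligned}\tag{1}
$$

The hold and sector constraints are

$$
0\le u_{ik}(t)\le x_{ik}(t),\qquad \sum_{(i,k)\in S}x_{ik}(t)\le v_S(t).\tag{2}
$$

Let $\mathcal F$ be the polytope defined by (1) and (2), and let $\mathcal F_I$ be the convex hull of its integer points. The *total travel time* is $\sum_{i,k,t}x_{ik}(t)$. An airspace is *integral* if $\mathcal F=\mathcal F_I$ for every instance.

We use three standard facts (Schrijver, 1998, Chapter 19). A totally unimodular system with an integer right-hand side has integer vertices. A $0,\pm1$ matrix with at most one $1$ and one $-1$ in each row is totally unimodular. So is a $0,1$ matrix whose ones are consecutive in each column.

### 2.2. Three patterns

In the following patterns $S$ and $P$ are different sectors. Cells on the same path occur in the stated order, but need not be adjacent.

- **Pattern I.** One path has a cell in $S$. Another has a cell in $P$ and then a cell in $S$.
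- **Pattern II.** One path has a cell in $S$, then a cell in $P$, and then a cell in $S$.
- **Pattern III.** One path has a cell in $S$ and then a cell in $P$. Two other paths each have a cell in $S$.

Pattern II says that a path re-enters a sector. It does not arise under the convexity assumption of Wei et al. (2013).

**Example.** Take a path with one cell $a\in S$ and a path with two cells $p\in P$, $b\in S$. We denote the count in a cell by the name of the cell. Let $T=3$, let all capacities be 1, and start with one aircraft in each of $a$ and $p$. There is no inflow.

Consider the face of $\mathcal F$ on which $S$ is full at times 1 and 2, and on which, at time 1, everything in $a$ is held and nothing else is. On this face $a(2)=a(1)$ and $b(2)=1-b(1)$. The two capacity equations give $b(1)=b(2)=1/2$. The face is non-empty, as the counts

$$a=(1,\tfrac12,\tfrac12),\qquad p=(1,\tfrac12,0),\qquad b=(0,\tfrac12,\tfrac12)$$

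show. Thus $\mathcal F$ has a fractional vertex, contrary to Theorem 2 of Wei et al. (2013). Their proof relies on their Lemma 1, which states that row additions preserve total unimodularity of a full-rank matrix. However, adding one row of an identity matrix to another twice produces an entry 2.

## 3. The integral airspaces

**Theorem 1.** *An airspace is integral if and only if it contains none of Patterns I, II and III.*

**Proof.** Necessity follows from Theorem 2(b) below. For sufficiency, suppose that no pattern occurs. Without Pattern II, the cells of a path in any one sector are consecutive. Without Pattern I, a sector visited by several paths is the first sector of each. Without Pattern III, a sector visited by three or more paths contains them entirely.

Group the paths by their first sector. Different groups share no sector, so $\mathcal F$ is a product and it suffices to treat one group.

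We use cumulative variables, in the spirit of Bertsimas and Stock Patterson (1998). For $0\le k<N_i$ and $0\le t\le T$, put

$$W_{ik}(t)=\sum_{l>k}x^0_{il}+\sum_{t'<t}\bigl(x_{ik}(t')-u_{ik}(t')\bigr).$$

For $t<T$, also put $W_{i,-1}(t)=\sum_l x^0_{il}+\sum_{t'\le t}f_i(t')$. The quantities $W_{ik}(0)$ and $W_{i,-1}(t)$ are integer constants. By (1),

$$x_{ik}(t)=W_{i,k-1}(t)-W_{ik}(t),\qquad u_{ik}(t)=W_{i,k-1}(t)-W_{ik}(t+1).$$

These formulas parametrize the solutions of (1) and preserve integrality in both directions. The hold constraints become

$$W_{ik}(t)\le W_{ik}(t+1)\le W_{i,k-1}(t).\tag{3}$$

The count in cells $k,\dots,k'$ is $W_{i,k-1}(t)-W_{ik'}(t)$.

*One path.* Every constraint bounds a variable or a difference of two variables. The system is totally unimodular.

*Two paths.* The only other constraints are those of the common first sector. They have the form $W_{1k}(t)+W_{2k'}(t)\ge\text{constant}$. Negating all variables of the second path again gives a system of differences.

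*Three or more paths.* Besides (3), the only constraints are lower bounds on $\sum_iW_{i,N_i-1}(t)$. Consider a vertex. Partition its non-integer variables into classes, with two variables in the same class if they belong to the same path and have the same value. Shifting each class by its own small amount preserves (3), because a tight inequality in (3) compares either two integers or two members of one class.

Let $\theta$ be the vector of class values. The tight sector constraints, ordered by time, read $B\theta=\gamma$, where $B$ is a $0,1$ matrix and $\gamma$ is an integer vector. Since $W_{i,N_i-1}(t)$ is non-decreasing in $t$, the ones in each column of $B$ are consecutive. A non-zero vector in the kernel of $B$ would give a feasible shift in both directions, so $B$ has full column rank. Total unimodularity now forces $\theta$ to be integral. Hence there are no classes, and the vertex is integral. □

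## 4. Airspaces that contain a pattern

The *extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set projects onto it. Auxiliary variables and equations are allowed.

**Theorem 2.** *Fix any airspace that contains Pattern I, II or III.*

*(a) It is NP-complete to decide, given an instance, a cost vector with entries in $\{-1,0,1\}$ and a bound, whether some integer point of $\mathcal F$ has cost at most the bound.*

*(b) For every $k\ge1$ there is an instance with $T=O(k)$ and all data at most 5 in which a vertex of $\mathcal F$ has a coordinate with denominator $2^k$.*

*(c) For some $\varepsilon>0$ there are instances with arbitrarily large $T$, and numbers of $O(T)$ bits, in which $\mathcal F_I$ has extension complexity at least $2^{T^\varepsilon}$.*

The proof shows that each pattern can simulate a single tank with a piecewise constant filling rate, and that such a tank can check a Boolean formula.

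### 4.1. Tank programs

A *tank program* with $\nu$ steps is given by an integer $K\ge1$, integers $c_\tau$ and $h_\tau\ge0$ for $1\le\tau\le\nu$, and a set of *reset* steps. A *run* consists of real levels $y_\tau$ and rates $q_\tau$ with $y_0=q_0=0$ and

$$
\begin{gathered}
y_\tau=y_{\tau-1}+q_{\tau-1}+c_\tau,\qquad 0\le y_\tau\le h_\tau,\qquad 0\le q_\tau\le K,\\
q_\tau=q_{\tau-1}\quad\text{unless }\tau\text{ is a reset step.}
\end{gathered}\tag{4}
$$

**Lemma 1.** *Fix an airspace that contains a pattern. From a tank program one can construct in polynomial time an instance with $T=O(\nu)$ and a face of $\mathcal F$, given by setting some of the inequalities (2) to equality, with the following property. A coordinate projection maps the face onto the set of runs, and its integer points onto the integer runs. If $K=1$, all $h_\tau\le1$ and all $c_\tau\in\{-1,0\}$, the data are at most 5.*

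The three simulations are given in Appendix A.

### 4.2. Residue tests

We encode truth assignments by residues modulo primes. This device goes back to Stockmeyer and Meyer (1973), and Cslovjecsek et al. (2023) used it for block-structured integer programs.

Let $\varphi$ be a CNF formula on $n$ variables in which each clause has one to three literals, on distinct variables. Let $\pi_1,\dots,\pi_n$ be the first $n$ primes and let $Q$ be their product. A *test* is a triple of integers $(m,r,\eta)$ with $0\le r,\eta<m$. An integer $X$ *passes* it if

$$(X+r)\bmod m\le\eta.$$

For variable $i$, take the test $(\pi_i,0,1)$. It says that $X\bmod\pi_i$ is a truth value.

For a clause, let $m$ be the product of the primes of its variables. Let $r^*\in[0,m)$ be the residue that represents its falsifying assignment. Take the test $(m,\,m-1-r^*,\,m-2)$, which says that $X\not\equiv r^*\pmod m$.

Call these tests $(m_j,r_j,\eta_j)$, $j=1,\dots,J$. Every $m_j$ divides $Q$ and lies in $[2,\pi_n^3]$. By the Chinese remainder theorem, the vectors $(X\bmod\pi_i)_{i\le n}$ of the integers that pass all tests are exactly the satisfying assignments of $\varphi$.

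Briański et al. (2025) also carry an assignment in one integer, testing and restoring it for each clause. Our tank can neither multiply its level nor copy it. We restore the integer by performing a reflection twice.

**Lemma 2.** *From $\varphi$ one can construct in polynomial time a tank program with $n$ distinguished steps, such that the vectors of levels of its integer runs at these steps are exactly the satisfying assignments of $\varphi$.*

**Proof.** Put $K=2Q$. For integers $\lambda_\tau$ with $\lambda_0=Q$, set

$$Z_\tau=y_\tau+\lambda_\tau,\qquad d_\tau=q_\tau-Q,\qquad c_\tau=\lambda_{\tau-1}-\lambda_\tau-Q.$$

Then (4) says that $Z_\tau=Z_{\tau-1}+d_{\tau-1}$, that $|d_\tau|\le Q$, and that $d$ changes only at resets. It also confines $Z_\tau$ to the window $[\lambda_\tau,\lambda_\tau+h_\tau]$, which we are free to choose. The window is $[-3Q,3Q]$ unless stated otherwise.

We have $Z_1=0$. Make steps 1 and 2 resets, and give step 2 the window $[0,Q-1]$. Then $X:=Z_2$ is an arbitrary number in that window.

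For each test $(m,r,\eta)$, append two identical *passes*. A pass has $2m$ steps, and only its last step is a reset. Its $m$th step has the window $[-r,\eta-r]$.

Suppose that an integer run begins the first pass with $Z=X$ and rate $d$. The midpoint $\zeta=X+md$ lies in the window. Hence $X$ passes the test, and $\zeta+r=(X+r)\bmod m$. The pass ends at $2\zeta-X$.

The midpoint of the second pass is also congruent to $X$ modulo $m$. The window contains at most $m$ integers, so this midpoint is $\zeta$ again. The second pass therefore ends at $2\zeta-(2\zeta-X)=X$. By induction, $X$ passes every test.

Conversely, let $X\in[0,Q)$ pass every test. For each test put $\zeta=((X+r)\bmod m)-r$, and use the integer rates $(\zeta-X)/m$ and $(X-\zeta)/m$ in the two passes. Since $|\zeta|<Q$ and $m\ge2$, the rates lie in $[-Q,Q]$ and $Z$ stays in $[-3Q,3Q]$. This gives an integer run.

Finally, distinguish the first midpoint of the test $(\pi_i,0,1)$. The level $y$ there is $X\bmod\pi_i$. The program has $2+4\sum_jm_j$ steps, which is polynomial in the size of $\varphi$. □

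### 4.3. Proof of Theorem 2

(a) Membership in NP is clear. By Lemmas 1 and 2, we can construct a face that contains an integer point exactly when $\varphi$ is satisfiable. Add the slacks of the inequalities that define this face. The sum is non-negative on $\mathcal F$ and vanishes exactly on the face. Each $u_{ik}(t)$ occurs in at most one of these slacks. Each $x_{ik}(t)$ occurs at most once with each sign. Up to a constant, the sum is therefore a cost with entries in $\{-1,0,1\}$.

(b) Let $K=1$, and begin with a reset step having $c=h=0$. Then repeat $k+1$ times the three steps

$$(c,h)=(-1,1),\quad(-1,0),\quad(0,1),$$

of which only the last is a reset. Suppose that a triple starts at level $y\in[0,1]$ with rate $q$. Its second step forces $q=1-y/2$. The three levels are then $y/2$, $0$ and $1-y/2$, all of which are allowed.

Runs therefore exist, and in every run the successive triples end at $1,\frac12,\frac34,\frac58,\dots$. The last of these has denominator $2^k$. Any vertex of the face from Lemma 1 is a vertex of $\mathcal F$ with this coordinate.

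(c) Fiorini et al. (2015) give an infinite family of graphs whose stable set polytopes have extension complexity $2^{\Omega(\sqrt n)}$, where $n$ is the number of vertices. For such a graph, let $\varphi$ have one clause per edge, saying that its ends are not both chosen.

Lemmas 1 and 2 give an instance with $n\le T\le n^{O(1)}$ and numbers of $O(\log Q)=O(T)$ bits. The integer points of the constructed face span a face of $\mathcal F_I$, which projects onto the stable set polytope. Taking faces and projections does not increase extension complexity. □

The binary encoding in (a) is essential. With $N$ cells and $A$ aircraft in total, dynamic programming over the count vectors and hold vectors solves the integer problem in $O(T(A+1)^{2N})$ operations on a fixed airspace.

## 5. Total travel time

Theorem 2 uses the costs to select a face, and its hardness does not automatically carry over to a prescribed objective. In the three-cell airspace of Section 2.2, for instance, holding in $a$ or $b$ never helps to reduce total travel time. Once these holds are set to zero, the counts in $a$ are constants, and what remains is a face of a one-path polytope. The travel time optimum is thus attained at an integer point. This changes when the paths are a few sectors longer.

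**Theorem 3.** *Fix any airspace with two paths such that*

1. *they have at least one sector in common;*
2. *neither re-enters a sector;*
3. *the first four and the last three sectors of each are not visited by the other.*

*Then it is NP-complete to decide whether the minimum total travel time over $\mathcal F$ is attained at an integer point, even for instances that have integer feasible points. In particular, the integer travel time problem is NP-hard. It is also NP-complete to decide whether a non-empty $\mathcal F$ contains an integer point.*

The idea is that an aircraft kept in a shared sector displaces a prescribed number of aircraft of the other path. The gate gadget of Bodlaender et al. (2023) uses a similar exchange between two commodities. Here the exchange rates are set by the timetable, and a counting argument ensures that no usable capacity is wasted.

### 5.1. Construction of the instance

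Call the two paths 1 and 2. The airspace is initially empty, and all other paths receive no traffic.

On path $i$, let $A_i$ be the fourth sector, $B_i$ the third from last, and $E_i$ the last. Let $G$ and $H$ be the second and third sectors of path 1. A *middle* sector is one strictly between $A_i$ and $B_i$ on either path. Choose a common sector $S$. It is a middle sector of both paths.

On path 2, let $\alpha$ be the number of cells from the beginning of $A_2$ up to but excluding $S$. Let $\ell$ be the number of cells in $S$, and $\beta$ the number after $S$ up to the end of $B_2$. All three are less than $L$.

Take the tests of Section 4.2 for a formula $\varphi$, and a prime $M$ with $\max_jm_j<M\le2\max_jm_j$. Then $M$ is coprime to $Q$. Put $C=MQ$, $(m_{J+1},r_{J+1},\eta_{J+1})=(M,0,0)$, and

$$D_0=0,\qquad D_j=C(m_1+\dots+m_j)-r_j\quad(1\le j\le J+1).$$

Since $r_j<m_j$ and $\eta_j<C$, both $D_j$ and $D_j+\eta_j$ are non-negative and non-decreasing in $j$.

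Time is divided into *blocks* $e=0,\dots,2J+1$, with weights

$$\mu_0=\mu_{2J+1}=M,\qquad \mu_{2j-1}=\mu_{2j}=m_j\quad(1\le j\le J).$$

Put

$$t_0=4L,\qquad t'_e=t_e+\mu_e\ell,\qquad t_{e+1}=t'_e+6L,\qquad T=t'_{2J+1}+4L.$$

Path 1 receives $(J+1)C$ aircraft at time 0. Path 2 receives $D_1+\eta_1$ aircraft at time 0. For $1\le j\le J$, its total inflow is raised to $D_{j+1}+\eta_{j+1}$ at time $t'_{2j-1}$. It thus receives $D_{J+1}$ aircraft in all.

A sector is *closed* when its capacity is zero, and *free* when its capacity is the total inflow of both paths. The sectors $G,A_i,B_i,E_i$ are called *gates*. A gate with $k$ cells on its path *opens at time $t$ for $z$ aircraft* if its capacity is $z$ at times $t,\dots,t+k-1$. By default the gates are closed, $S$ has capacity $C$, and all other sectors are free. Table 1 lists the exceptions. The instance has polynomial size.

**Table 1.** Timetable of block $e$.

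| Time | Capacities |
|---|---|
| $t_e-3L$ | If $e=0$ or $e$ is odd, $G$ opens for $C$ aircraft and $H$ is closed. |
| $t_e-2L$ | $A_1$ opens for $C$ aircraft. |
| $t_e-L$ and $t'_e+L$ | All middle sectors except $S$ are closed. |
| $t_e-\alpha,\dots,t'_e$ | $A_2$ is free. |
| $t_e,\dots,t'_e+\beta-1$ | $B_2$ is free. |
| $t'_e+2L$ | All middle sectors are closed, and $B_1$ opens for $C$ aircraft. If $e=2j-1$, $E_2$ opens for $D_j-D_{j-1}$ aircraft. |
| $t'_e+3L$ | If $e=2J+1$, $E_1$ opens for $(J+1)C$ aircraft. |

### 5.2. Proof of Theorem 3

Both problems are in NP, since the LP optimum can be computed in polynomial time. Our instance has an integer feasible point, obtained by holding every aircraft in its first cell.

A feasible point is a flow in an acyclic time-expanded network. It decomposes into weighted aircraft trajectories, with integer weights if the point is integral. A gate is closed just before and just after each opening. Hence the aircraft that use an opening enter together and cross without holding, and an opening for $z$ aircraft passes at most $z$.

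Aircraft leave the airspace only through openings of $E_1$ and $E_2$, which all end before time $T-1$. On each path, the sizes of these openings add up to the total inflow. Let $\Lambda$ be the total travel time that results if all these openings are full. Any shortfall adds to the travel time. Thus every feasible point costs at least $\Lambda$, with equality exactly when the airspace is empty at time $T-1$. Call such a point *complete*.

We show that a complete point always exists, and that a complete integer point exists exactly when $\varphi$ is satisfiable.

*From a complete integer point to an assignment.* Let $z_e$ and $w_e$ be the numbers of aircraft that cross $A_1$ and $A_2$ in block $e$.

Each of the $z_e$ aircraft is past $A_1$ and short of $B_1$ at times $t_e-L$ and $t'_e+L$. It must be in $S$ at both times, and hence at all times between them.

Each of the $w_e$ aircraft reaches $S$ no earlier than $t_e$. It must clear the middle sectors by time $t'_e+2L$, so it crosses $B_2$ in the window of block $e$. Its last period in $S$ is therefore at most $t'_e-1$. It thus spends at least $\ell$ of the $\mu_e\ell$ periods $t_e,\dots,t'_e-1$ in $S$. Summing the constraints of $S$ over these periods gives

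$$w_e\le\mu_e(C-z_e).\tag{5}$$

Let $1\le j\le J$. Since $H$ is closed at time $t_{2j-1}-3L$, the aircraft that cross $A_1$ in blocks $2j-1$ and $2j$ have not yet left $G$ at that time. They all use the opening of $G$ that starts then, because the next one comes after block $2j$. Consequently

$$\delta_j:=C-z_{2j-1}-z_{2j}\ge0.$$

Completeness gives $\sum_ez_e=(J+1)C$ and $\sum_ew_e=D_{J+1}$. In particular, $z_0+z_{2J+1}=C+\sum_j\delta_j$. Summing (5), we obtain

$$D_{J+1}\le M\Bigl(C-\sum_{j=1}^J\delta_j\Bigr)+\sum_{j=1}^Jm_j(C+\delta_j)=D_{J+1}-\sum_{j=1}^J(M-m_j)\delta_j.$$

Since $M>m_j$, every $\delta_j$ is zero and every inequality (5) is tight. With $X=M(C-z_0)$, this gives

$$w_0+\dots+w_{2j-1}=D_j+X+r_j-m_jz_{2j-1}\qquad(1\le j\le J+1).\tag{6}$$

The left side is at least $D_j$, because the first $j$ openings of $E_2$ are full. It is at most $D_j+\eta_j$, because no more aircraft have been supplied in time. Hence

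$$0\le X+r_j-m_jz_{2j-1}\le\eta_j.\tag{7}$$

So $X$ passes every test, and $\varphi$ is satisfiable.

*From numbers to a complete point.* Suppose that real numbers $X\in[0,C]$ and $z_1,z_3,\dots,z_{2J+1}\in[0,C]$ satisfy (7) for $1\le j\le J+1$. Then $z_{2J+1}=X/M$. Put

$$z_0=C-X/M,\qquad z_{2j}=C-z_{2j-1},\qquad w_e=\mu_e(C-z_e).$$

Now $\sum_ez_e=(J+1)C$ and (6) holds.

On path 1, aircraft wait in the cell before $G$. Each opening of $G$ admits those needed before its next opening, which number at most $C$. They then wait in the last cell of $H$. In block $e$, send $z_e$ of them through $A_1$ to $S$ and hold them there until $t'_e+L$. They next move to the cell before $B_1$, use its opening, and wait in the cell before $E_1$. Table 1 allows $L$ periods for each of these moves, which is enough.

On path 2, aircraft wait in the cell before $A_2$. In block $e$, send $\mu_e$ waves of $C-z_e$ aircraft each into $A_2$, at times $t_e-\alpha,\ t_e-\alpha+\ell,\dots$. The waves fly without holding to the cell before $E_2$. They occupy $S$ one at a time and avoid all closures.

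By (6) and (7), enough aircraft are available for every wave and for every opening of $E_2$. The resulting point is feasible and complete. It is integral if all $z_e$ are integers.

The choice $X=0$, $z_{2j-1}=r_j/m_j$ always satisfies (7), so the LP optimum is $\Lambda$. If $\varphi$ is satisfiable, then, since $M$ is coprime to $Q$, some $X=MY$ with an integer $Y\in[0,Q)$ passes every test. The choice $z_{2j-1}=\lfloor(X+r_j)/m_j\rfloor\in[0,X]$ then gives a complete integer point.

This proves the first assertion. For the last one, close every sector at time $T-1$, so that only complete points remain feasible. □

**Corollary 1.** *Fix an airspace in which no path re-enters a sector, every path visits at least seven sectors, and the first four and last three sectors of each path are visited by no other path. If no sector is shared, the airspace is integral. Otherwise the integer travel time problem on it is NP-hard, and its optimum sometimes exceeds the LP optimum.*

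**Proof.** Apply Theorem 1 in the first case. In the second case apply Theorem 3, using an unsatisfiable formula in its construction for the last claim. □

## 6. Conclusion

For general linear costs, every fixed airspace of the CTM(L) is either integral or NP-hard, and three small patterns decide which. Aggregation makes the dimension of the model independent of the traffic. On any airspace containing a pattern, however, the running time of an exact algorithm cannot be polynomial in the horizon and the logarithm of the traffic, unless P = NP. The exponential denominators and the absence of compact LP descriptions hold without any complexity assumption.

For total travel time, one pair of paths as in Theorem 3 already makes the airspace hard, and Corollary 1 gives a dichotomy when paths do not re-enter sectors and have private ends. We have not classified all airspaces for this objective. Our reductions also rely on time-varying capacities and on exponentially large counts, so they do not rule out good performance at present traffic levels.

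## Appendix A

Here we prove Lemma 1. Mark the cells of one occurrence of a pattern. Unmarked cells are initially empty, and paths without marked cells receive no traffic.

Divide time into *rounds* of $L$ periods. Impose $u=0$ in unmarked cells at all times. Impose $u=x$ in marked cells at all times, except as stated next. A round from time $t$ to time $t+L$ performs one of three operations.

- *Load $g$* into the first marked cell of path $i$: set $f_i(t+1)=g$. All inflows not set in this way are zero.
- *Release* a marked cell: impose no equality on its hold at time $t$. An arbitrary part of its content moves to the next marked cell of its path, or leaves the airspace if there is none.
- *Flush* a marked cell: impose $u=0$ there at time $t$, so that its whole content moves.

No path is longer than $L$, so the unmarked cells are empty at the end of each round. At that time we may bound the count in $S$ or $P$ by choosing its capacity. We may also fix the count by making that constraint tight. For example, "release $p$ to $S=g$" means a release followed by the requirement that $S$ contain exactly $g$ aircraft.

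Every other capacity is set to an upper bound on the total content in the tables below, including the contents immediately after loads. These capacities exclude no execution. The points of the resulting face are therefore exactly the executions of the operations with non-negative contents.

Consider step $\tau$ of the tank program, starting at level $y$ and rate $q$. Write

$$c=c_\tau,\qquad h=h_\tau,\qquad y'=y+q+c,\qquad g=K+\max(c,0),\qquad g'=g-c.$$

Both $g$ and $g'$ are at least $K$. The new rate $q'$ must equal $q$ at an ordinary step, and must range over $[0,K]$ at a reset.

**Pattern I.** The marked cells are $a\in S$ on one path, and $p\in P$ followed by $b\in S$ on another. Between steps, $(a,p,b)=(q,y,0)$.

| Operations | $(a,p,b)$ afterwards |
|---|---|
| Load $g$ into $p$ | $(q,\ y+g,\ 0)$ |
| Release $p$ to $S=g'$ | $(q,\ y',\ g'-q)$ |
| Flush $b$; require $P\le h$ | $(q,\ y',\ 0)$ |
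| At a reset only: flush $a$; load $K$ into $a$; release $a$ | $(q',\ y',\ 0)$ |

**Pattern II.** The marked cells are $a\in S$, $p\in P$ and $b\in S$, in this order on one path. Between steps, $(a,p,b)=(q,y,K-q)$. In particular, $b$ initially holds $K$ aircraft.

| Operations | $(a,p,b)$ afterwards |
|---|---|
| Load $g$ into $a$ | $(q+g,\ y,\ K-q)$ |
| At an ordinary step only: release $a$ to $S=K$; flush $b$ | $(q,\ y+g,\ 0)$ |
| At a reset only: flush $b$; release $a$; require $S\le K$ | $(q',\ y+g+q-q',\ 0)$ |
| Release $p$ to $S=g'$ | $(q',\ y',\ g'-q')$ |
| Release $b$ to $S=K$; require $P\le h$ | $(q',\ y',\ K-q')$ |

**Pattern III.** The marked cells are $s\in S$ followed by $p\in P$ on one path, and $a,b\in S$ on two other paths. Between steps, $(s,p,a,b)=(0,q,y,0)$. Put $V=h_{\tau-1}+g'$, where $h_0=0$. Then $V\ge y+q$ and $V+c\ge0$.

| Operations | $(s,p,a,b)$ afterwards |
|---|---|
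| Load $K$ into $s$; release $s$ to $P=K$; flush $p$ | $(q,\ 0,\ y,\ 0)$ |
| Load $V$ into $b$; release $b$ to $S=V$ | $(q,\ 0,\ y,\ V-y-q)$ |
| Flush $s$; flush $a$ | $(0,\ q,\ 0,\ V-y-q)$ |
| Load $V+c$ into $a$; release $a$ to $S=V+c$ | $(0,\ q,\ y',\ V-y-q)$ |
| Flush $b$; require $S\le h$ | $(0,\ q,\ y',\ 0)$ |
| At a reset only: flush $p$; load $K$ into $s$; flush $s$; release $p$ | $(0,\ q',\ y',\ 0)$ |

In each table the only free choice is $q'\in[0,K]$ at a reset, and the operations can be carried out exactly when $0\le y'\le h$. These are the conditions (4). All contents and moved amounts are affine functions of $y,q,q'$ with integer coefficients. Reading the level and the rate from the marked cells after each step therefore maps the face onto the runs, and its integer points onto the integer runs.

A step takes at most 14 rounds, so $T\le14L\nu+1$. If $K=1$, $h_\tau\le1$ and $c_\tau\in\{-1,0\}$, then $g=1$, $g'\le2$ and $V\le3$. The total content never exceeds 5, so all data can be taken to be at most 5. □
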